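# A short proof of posterior propriety for two-piece scale and shape distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained treatment of the posterior propriety theorem of Rubio and Steel (2015) for double two-piece scale mixtures of normals. A change of variables bounds the marginal likelihood of any unimodal location-scale model above and below by the same integrals. This proves propriety for distinct observations without using a mixture representation, and gives a necessary and sufficient condition when observations are repeated. The published condition for repeated observations is neither necessary nor sufficient in its stated generality. We give counterexamples, prove corrected versions, and derive its Student-$t$ form from the tails of the density.

## 1. Introduction

We present an elementary approach to the main result of Rubio and Steel (2015), their Theorem 2, on the existence of the posterior in double two-piece (DTP) models. That theorem makes three assertions:

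- the posterior is proper when the observations are distinct;
- when observations are repeated, propriety is equivalent to a condition on the mixing distribution;
- for Student-$t$ sampling, that condition has an explicit equivalent form.

We prove the first and third assertions in full, the first for arbitrary unimodal densities. The second cannot be proved as printed, because both of its implications are false. We replace it with an exact criterion that needs no additional hypothesis. We also show that the printed equivalence is correct when the two shape parameters coincide. For Student-$t$ models, and for other mixtures under a boundedness assumption, the printed condition is exactly what is needed for propriety over *all* samples of a given size and largest multiplicity.

The closest earlier work is Fernández and Steel (1999), where the conditions for repeated observations originate, for models with a single shape parameter. Rubio and Steel (2015) introduce a mixing variable for each observation, split the location integral into $n+1$ parts, and appeal to Theorems 1–3 of that paper. The usual route to such theorems integrates out the location and scale given the mixing variables, and bounds the result through their order statistics. The Student-$t$ case then requires a sequence of incomplete gamma bounds (see Fernández and Steel, 2000; Vallejos and Steel, 2013). Here propriety is decided from the monotonicity of the density alone. Mixing variables enter only in one short lemma, which translates our criterion into the published one, and no earlier propriety result is used.

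Several ingredients have precedents. Berger, Pericchi and Varshavsky (1998) showed that, under the prior $1/\sigma$, the marginal likelihood of two observations does not depend on the location-scale family. Bounds on $|z|f(z)$ are used for a fixed symmetric density $f$ by Desgagné (2015) and Gagnon, Desgagné and Bédard (2020). Replacing two scales by the larger or the smaller one is a device of Fernández and Steel (1998), also used by Rubio and Steel (2015). We are not aware of an earlier statement of the two-sided bound in Theorem 1 below.

Section 2 describes the models and Section 3 states the results. Section 4 contains the counterexamples. The proofs are collected in the Appendix.

## 2. Two-Piece Scale and Shape Distributions

Call a density $g$ *unimodal* if it is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Such a density satisfies

$$
|z|\,g(z)\le 1,\qquad \int_{-\beta v}^{\beta v}g(u)^m\,du\le\beta\int_{-v}^{v}g(u)^m\,du\quad(\beta\ge1,\ m\ge1,\ v>0).\tag{1}
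$$

The first inequality holds because $g\ge g(z)$ between $0$ and $z$, and the second because $g(\beta u)\le g(u)$.

Let $f(z;\delta)=\int_0^\infty\tau^{1/2}\phi(\tau^{1/2}z)\,dP_{\tau|\delta}$ be a scale mixture of normals with $f(0;\delta)<\infty$. Write $f_i=f(\cdot;\delta_i)$ and $\theta=(\gamma,\delta_1,\delta_2)$, and let $a=a(\gamma)$ and $b=b(\gamma)$ be positive. The DTP density is $\sigma^{-1}g_\theta((x-\mu)/\sigma)$, where

$$
g_\theta(z)=\frac{2}{bf_2(0)+af_1(0)}\Big[f_2(0)f_1(z/b)I(z<0)+f_1(0)f_2(z/a)I(z\ge0)\Big].\tag{2}
$$

It is positive and unimodal. The two-piece scale (TPSC) subfamily has $\delta_1=\delta_2$.

For repeated observations it is convenient to compare $g_\theta$ with the unimodal density

$$
q(z)=f_1(z)I(z<0)+f_2(z)I(z\ge0).
$$

Put $h=\min\{a,b\}$, $H=\max\{a,b\}$ and $\rho=\max\{f_1(0)/f_2(0),\,f_2(0)/f_1(0)\}$. The coefficients of $f_1(z/b)$ and $f_2(z/a)$ in (2) lie between $1/(\rho H)$ and $2\rho/H$, so

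$$
\frac{1}{\rho H}\,q(z/h)\le g_\theta(z)\le\frac{2\rho}{H}\,q(z/H).\tag{3}
$$

## 3. Bayesian Inference

### 3.1. The prior and the published conditions

Let $\mathbf x=(x_1,\dots,x_n)$ be an independent sample, and let $k$ be the largest multiplicity of a value in $\mathbf x$. The prior is

$$
\sigma^{-1}\,d\mu\,d\sigma\,\Pi(d\theta),\tag{4}
$$

where $\Pi$ is a probability measure, with expectation $E$. In DTP models, $\gamma$ is independent of $(\delta_1,\delta_2)$ under $\Pi$, and the joint law of $(\delta_1,\delta_2)$ is arbitrary. The posterior is proper exactly when $E\,M(g_\theta)<\infty$, where

$$
M(g)=\int_0^\infty\!\!\int_{\mathbb R}\sigma^{-n-1}\prod_{j=1}^n g\Big(\frac{x_j-\mu}{\sigma}\Big)\,d\mu\,d\sigma .
$$

For $1<k<n$ define

$$
T(\delta)=\int_{0<\tau_1\le\dots\le\tau_n<\infty}\tau_{n-k}^{-(n-2)/2}\prod_{j\ne n-k,n}\tau_j^{1/2}\ \prod_{j=1}^n dP_{\tau_j|\delta}.
$$

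Theorem 2 of Rubio and Steel (2015) asserts that the DTP posterior is proper if $n\ge2$ and $k=1$, and that for $1<k<n$ it is proper if and only if

$$
E\,T(\delta_i)<\infty,\qquad i=1,2.\tag{5}
$$

When $f$ is Student-$t$ with $\delta$ degrees of freedom, it further asserts that (5) is equivalent to

$$
\delta_i>\nu:=\frac{k-1}{n-k}\ \text{ a.s.}\quad\text{and}\quad E\,\frac{1}{(n-k)\delta_i-(k-1)}<\infty,\qquad i=1,2.\tag{6}
$$

Their version of (6) integrates only over intervals $(\nu,\nu+\xi)$, which makes no difference under a proper prior. Their version of (5) is printed with $d\delta_i$ and no prior density, although (6) shows that the prior is intended. Our counterexamples apply under either reading.

### 3.2. Unimodality and posterior propriety

For each value $y$ in the sample, let $l_y$, $m_y$ and $r_y$ be the numbers of observations below, equal to and above $y$. For $l+m+r=n$ put

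$$
K_{l,m,r}(g)=\int_0^\infty v^{n-2}\,g(-v)^l\,g(v)^r\left[\int_{-v}^{v}g(u)^m\,du\right]dv,\tag{7}
$$

and abbreviate $K_y=K_{l_y,m_y,r_y}$. Here $u$ is the standardised residual at $y$, and $v$ represents the size of all the other residuals when $\mu$ is close to $y$. The next result shows that these integrals determine propriety.

**Theorem 1.** *Let $\mathbf x$ be an independent sample from $\sigma^{-1}g_\theta((x-\mu)/\sigma)$, where $\{g_\theta\}$ is any measurable family of positive unimodal densities, and adopt the prior (4). Suppose that $\mathbf x$ contains at least two different values. Let $D$ be the smallest distance between different values and $R$ the largest.*

*(i) For every unimodal density $g$,*

$$
D(2R)^{-n}\max_y K_y(g)\ \le\ M(g)\ \le\ 3^nD^{1-n}\sum_y K_y(g).
$$

*(ii) If no value is repeated, the posterior is proper.*

*(iii) In general, the posterior is proper if and only if $E\,K_y(g_\theta)<\infty$ for every repeated value $y$.*

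Part (ii) contains the first published assertion, and part (iii) replaces the second. The criterion depends on how many observations lie on each side of a tie, which (5) does not record.

### 3.3. Scale mixtures of normals with repeated observations

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $n$ and on constants named in the hypotheses. We write $A\asymp B$ if also $B\lesssim A$. Infinite values are allowed.

For a symmetric unimodal $f$, the integral $K_{l,m,r}(f)$ depends only on $m$ and $n$, and we denote it by $K_m(f)$. It is nondecreasing in $m$, since $f(u)\ge f(v)$ for $|u|\le v$. The link with (5) is as follows.

**Lemma 1.** *For $1<k<n$ and any scale mixture of normals, $K_k(f(\cdot;\delta))\asymp T(\delta)$.*

This gives two valid forms of the second published assertion.

**Theorem 2.** *Consider the DTP model (2) with prior (4), and let $1<k<n$.*

*(i) If $\delta_1=\delta_2$ a.s., the posterior is proper if and only if (5) holds.*

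*(ii) Suppose that, for some constants $0<c_0\le C_0<\infty$,*

$$
c_0\le f(1;\delta_i)\le f(0;\delta_i)\le C_0\quad\text{a.s.},\qquad i=1,2.\tag{8}
$$

*Then (5) holds if and only if the posterior is proper for every sample of size $n$ with largest multiplicity $k$.*

Assumption (8) holds when the shape parameters lie in a compact set on which $f(0;\delta)$ and $f(1;\delta)$ are continuous. It also holds for Student-$t$ models with degrees of freedom bounded away from zero, since these two functions tend to $\phi(0)$ and $\phi(1)$ as $\delta\to\infty$. For Student-$t$ models we can say more.

**Theorem 3.** *Consider the DTP Student-$t$ model with prior (4), and let $1<k<n$.*

*(i) Conditions (5) and (6) are equivalent. They hold if and only if the posterior is proper for every sample of size $n$ with largest multiplicity $k$.*

*(ii) Suppose that $\delta_1,\delta_2\ge\eta$ a.s. for some $\eta>0$, and put $\omega_y=l_y\delta_1+r_y\delta_2-(m_y-1)$. The posterior for a given sample is proper if and only if every repeated value $y$ satisfies*

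$$
\omega_y>0\ \text{ a.s.}\quad\text{and}\quad E(1/\omega_y)<\infty .
$$

Finally, $K_y(g)$ increases with the function $g$, and replacing $g$ by $\alpha g(\cdot/\beta)$ multiplies it by $(\alpha\beta)^n$. Hence (3) gives the following comparison, used in the examples and in the proofs:

$$
\Big(\frac{h}{\rho H}\Big)^nK_y(q)\le K_y(g_\theta)\le(2\rho)^nK_y(q).\tag{9}
$$

## 4. Examples

The first two examples allow any proper prior on $\gamma$.

### 4.1. The published condition is not necessary

Take the Student-$t$ model and $\mathbf x=(-1,0,0,1)$, so that $n=4$, $k=2$ and $\nu=1/2$. Let $\delta_1$ and $\delta_2$ be independent and uniform on $(1/2,1)$. The only repeated value has $\omega_0=\delta_1+\delta_2-1>0$, and

$$
E(1/\omega_0)=4\int_0^{1/2}\!\!\int_0^{1/2}\frac{ds\,dt}{s+t}=4\log2 .
$$

The posterior is therefore proper by Theorem 3(ii). However, $E\{1/(2\delta_i-1)\}=\infty$, so (6) and (5) fail for both values of $i$.

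### 4.2. The published condition is not sufficient

Take $\mathbf x=(0,0,1)$ and the contaminated normal family

$$
f(z;\delta)=(1-\delta)\phi(z)+\delta L_\delta\,\phi(L_\delta z),\qquad L_\delta=\frac1{\delta^2(1-\delta)},\qquad 0<\delta<1 .
$$

The integrand of $T(\delta)$ is $(\tau_2/\tau_1)^{1/2}$. It equals $1$ on every possible ordered triple except $(1,L_\delta^2,L_\delta^2)$. Hence $T(\delta)\le1+(1-\delta)\delta^2L_\delta=2$, and (5) holds for every proper prior.

Let $\delta_1$ and $\delta_2$ be independent $\mathrm{Beta}(1/2,1/2)$ variables. Write $\delta_1=1-s$ and $\delta_2=t$, and consider the region $0<t<1/4$, $t<s<2t$. There the prior density is $\asymp1/t$. Since $f(0;\delta)\asymp1/\{\delta(1-\delta)\}$, we also have $\rho\lesssim1$ there. Moreover,

$$
K_{0,2,1}(q)\ge\int_1^\infty vf_2(v)\,dv\int_{-1}^0f_1(u)^2\,du\ \ge\ \frac34\,\phi(1)\cdot\frac{L_{\delta_1}}4\int_0^1\phi(w)^2\,dw\ \gtrsim\ \frac1t .
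$$

By (9) and the prior independence of $\gamma$,

$$
E\,K_{0,2,1}(g_\theta)\gtrsim E\{(h/H)^3\}\int_0^{1/4}\!\!\int_t^{2t}\frac{ds\,dt}{t^2}=\infty .
$$

The posterior is improper by Theorem 1(iii). Thus (8) cannot simply be dropped from Theorem 2(ii).

### 4.3. The actuarial application

Rubio and Steel (2015, Section 4.2) use the sufficiency of (5) for insurance claims with $n=1823$ and $k=30$. Their Student-$t$ prior has $\delta_i>0.02>29/1793$, so the posterior is proper by Theorem 3(i). Their prior for the Birnbaum–Saunders mixture confines each $\delta_i$ to a compact subset of $(0,\infty)$, so (8) holds and (5) is sufficient by Theorem 2(ii). The counterexamples therefore do not affect that analysis.

## 5. Concluding Remarks

With distinct observations, propriety under (4) is a consequence of unimodality alone. Theorem 1 therefore also covers DTP models built from unimodal densities that are not normal mixtures, such as light-tailed sinh-arcsinh and exponential power densities.

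With repeated observations, each tail enters through the number of observations on its side of the tie. A light tail can then compensate for a heavy one, as the quantity $l_y\delta_1+r_y\delta_2$ shows. Condition (6) remains the right requirement for a Student-$t$ prior that must work wherever the ties fall.

## Appendix: Proofs

All integrands are nonnegative, so Tonelli's theorem justifies every change in the order of integration.

### Proof of Theorem 1

(i) Fix a value $y$ and drop the subscript from $l_y,m_y,r_y$. Substitute $t=1/\sigma$ and $u=(y-\mu)/\sigma$ to get

$$
M(g)=\int_0^\infty\!\!\int_{\mathbb R}t^{n-2}g(u)^m\prod_{j:\,x_j\ne y}g(z_j)\,du\,dt,\qquad z_j=u+t(x_j-y).
$$

For the upper bound, consider the region where $y$ is a sample value nearest to $\mu$, that is, where $|z_j|\ge|u|$ for all $j$. If $x_j\ne y$, then $z_j$ has the sign of $z_j-u=t(x_j-y)$, and $tD\le|z_j-u|\le2|z_j|$. Hence

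$$
|z_j|\ge v:=(|u|+tD)/3,
$$

and the product is at most $g(-v)^lg(v)^r$. Change variable from $t$ to $v$, noting that $t\le3v/D$, $dt=3\,dv/D$ and $|u|\le3v$. By (1), the region contributes at most

$$
(3/D)^{n-1}\int_0^\infty v^{n-2}g(-v)^lg(v)^r\int_{-3v}^{3v}g(u)^m\,du\,dv\le3^nD^{1-n}K_y(g).
$$

These regions cover all $(\mu,\sigma)$, so summing over $y$ gives the upper bound.

For the lower bound, restrict to $|u|<tD$. Each $z_j$ in the product again has the sign of $x_j-y$, and now $|z_j|\le v:=2Rt$. By (1),

$$
M(g)\ge(2R)^{1-n}\int_0^\infty v^{n-2}g(-v)^lg(v)^r\int_{|u|<Dv/(2R)}g(u)^m\,du\,dv\ge D(2R)^{-n}K_y(g).
$$

(ii) and (iii). If $m_y=1$, the inner integral in (7) is at most $1$ and $l+r=n-1$. Applying $vg(\pm v)\le1$ to $n-2$ of these $n-1$ factors gives

$$
K_y(g)\le\int_0^\infty\{g(-v)+g(v)\}\,dv=1 .
$$

Both statements follow by taking expectations in (i). ∎

### Proof of Lemma 1

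Let $\tau_1,\dots,\tau_n$ be independent with law $P_{\tau|\delta}$, with order statistics $\tau_{(1)}\le\dots\le\tau_{(n)}$. Writing each factor in (7) as a mixture gives

$$
K_k(f(\cdot;\delta))=2(2\pi)^{-n/2}\,E_\tau\Big[J\prod_{j=1}^n\tau_j^{1/2}\Big],
$$

where

$$
J=\iint_{0<u<v}v^{n-2}e^{-Q/2}\,du\,dv,\qquad Q=v^2\sum_{j\le n-k}\tau_j+u^2\sum_{j>n-k}\tau_j .
$$

For $0<u<v$, both $u^2\tau_{(n)}$ and $v^2\tau_{(n-k)}$ are at most $Q$. Replacing $Q$ by their average and integrating over all $u,v>0$ gives

$$
J\lesssim\tau_{(n)}^{-1/2}\tau_{(n-k)}^{-(n-1)/2}.
$$

On the event $\tau_1\le\dots\le\tau_n$ the reverse bound also holds. Indeed, the rectangle

$$
0<u<\tau_n^{-1/2},\qquad \tau_{n-k}^{-1/2}<v<2\tau_{n-k}^{-1/2}
$$

then lies in $\{u<v\}$, and $Q\le4n$ on it.

After multiplication by $\prod_j\tau_j^{1/2}$, the bound on $J$ is the integrand of $T(\delta)$ evaluated at the order statistics. Its expectation is $T(\delta)$ over the ordered event, and at most $n!\,T(\delta)$ in total. ∎

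### Proof of Theorem 2

In both cases $\rho$ is bounded, by $1$ in (i) and by $C_0/c_0$ in (ii). The variable $h/H$ is positive and independent of $q$. By (9) and Theorem 1, the posterior is therefore proper if and only if $E\,K_y(q)<\infty$ for every repeated value $y$.

(i) Here $q=f_1$, so $\max_yK_y(q)=K_k(f_1)$. Apply Lemma 1.

(ii) By (8), each density $p\in\{q,f_1,f_2\}$ is at most $C_0$ everywhere and at least $c_0$ on $[-1,1]$. Thus

$$
\int_{-v}^vp(u)^m\,du\asymp\min\{v,1\},\qquad 1\le m\le n.\tag{10}
$$

Since $f_1(v)^lf_2(v)^r\le f_1(v)^{n-m}+f_2(v)^{n-m}$, for $m\le k$ we obtain

$$
K_{l,m,r}(q)\lesssim K_m(f_1)+K_m(f_2)\le K_k(f_1)+K_k(f_2).
$$

By Lemma 1, (5) implies propriety.

Conversely, take one sample whose largest value has multiplicity $k$ and another whose smallest value does, with no other ties. Keeping half of the inner integral in (7) gives

$$
K_{n-k,k,0}(q)\ge\tfrac12K_k(f_1),\qquad K_{0,k,n-k}(q)\ge\tfrac12K_k(f_2).\tag{11}
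$$

By Lemma 1, propriety for these two samples implies (5). ∎

### Proof of Theorem 3

Let $\delta_1,\delta_2\ge\eta>0$, so that (8) and (10) hold with constants depending only on $\eta$ and $n$. Let $1\le m<n$ and $\omega=l\delta_1+r\delta_2-(m-1)$. We first show that

$$
K_{l,m,r}(q)=\infty\ \text{ if }\omega\le0,\qquad 1+K_{l,m,r}(q)\asymp1+1/\omega\ \text{ if }\omega>0.\tag{12}
$$

The range $v\le1$ contributes $\lesssim1$ to (7). For $v\ge1$, the inner integral is $\asymp1$ by (10), and $f(v;\delta)=f(0;\delta)(1+v^2/\delta)^{-(\delta+1)/2}$ satisfies

$$
f(v;\delta)\asymp v^{-1-\delta}\quad(\eta\le\delta\le n),\qquad f(v;\delta)\lesssim v^{-1-n}\quad(\delta>n).
$$

The last bound follows from Bernoulli's inequality, which gives $(1+v^2/\delta)^{(\delta+1)/(n+1)}\ge v^2/(n+1)$.

If some $\delta_i$ with a nonzero coefficient in $\omega$ exceeds $n$, then $\omega>1$ and the integrand of (7) is $\lesssim v^{-3}$ for $v\ge1$. Otherwise it is $\asymp v^{-1-\omega}$ for $v\ge1$. In both cases (12) follows.

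(i) Apply (12) with $m=k$ and $\delta_1=\delta_2=\delta$, taking $\eta=\delta$ if $\delta\le\nu$ and $\eta=\nu$ otherwise. By Lemma 1, $T(\delta)=\infty$ for $\delta\le\nu$, and

$$
1+T(\delta)\asymp1+\frac1{(n-k)\delta-(k-1)}\qquad\text{uniformly in }\delta>\nu .
$$

Hence (5) and (6) are equivalent. Condition (6) implies (8), so Theorem 2(ii) gives propriety for every sample with the given $n$ and $k$.

Conversely, suppose that all these posteriors are proper. Inequalities (9) and (11) do not require (8). Together with Theorem 1, they show that $K_k(f_i)<\infty$ a.s., and hence that $\delta_i>\nu$ a.s., for $i=1,2$. So (8) holds, and Theorem 2(ii) yields (5).

(ii) Since (8) holds, the first paragraph of the proof of Theorem 2 shows that propriety is equivalent to $E\,K_y(q)<\infty$ for every repeated value $y$. Now apply (12). ∎

## References

Berger, J. O., Pericchi, L. R. and Varshavsky, J. A. (1998). Bayes factors and marginal distributions in invariant situations. *Sankhyā A* **60**, 307–321.

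Desgagné, A. (2015). Robustness to outliers in location–scale parameter model using log-regularly varying distributions. *Annals of Statistics* **43**, 1568–1595.

Fernández, C. and Steel, M. F. J. (1998). On Bayesian modeling of fat tails and skewness. *Journal of the American Statistical Association* **93**, 359–371.

Fernández, C. and Steel, M. F. J. (1999). On the dangers of modelling through continuous distributions: a Bayesian perspective. In *Bayesian Statistics 6* (J. M. Bernardo, J. O. Berger, A. P. Dawid and A. F. M. Smith, eds.), 213–238. Oxford University Press.

Fernández, C. and Steel, M. F. J. (2000). Bayesian regression analysis with scale mixtures of normals. *Econometric Theory* **16**, 80–101.

Gagnon, P., Desgagné, A. and Bédard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. *Bayesian Analysis* **15**, 389–414.

Rubio, F. J. and Steel, M. F. J. (2015). Bayesian modelling of skewness and kurtosis with two-piece scale and shape distributions. *Electronic Journal of Statistics* **9**, 1884–1912. arXiv:1406.7674.

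Vallejos, C. A. and Steel, M. F. J. (2013). On posterior propriety for the Student-$t$ linear regression model under Jeffreys priors. arXiv:1311.1454.
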